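# Constant-Factor Cores for Serial and Assembly Lot-Sizing Games with Concave Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cooperative game in which retailers pool their known demands for a product made in an uncapacitated serial or assembly system. Production, holding and backlogging costs are common to all retailers. They are arbitrary non-decreasing concave functions that may vary with the item and the period. For one stage with linear holding and backlogging costs, Chen and Zhang proved that the core is non-empty. We show that it can be empty with two stages.

Our main result is that at least $1/40$ of the total cost can always be recovered without giving any coalition a reason to leave. This fraction is independent of the numbers of retailers, items and periods, and it is achieved by charging one unit price per period. The proof rounds a fractional combination of the coalitions' optimal plans to a single plan, using a trimmed mean and random sampling.

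For serial systems, and for planar networks with the source and all demand points on the outer face, we compute such prices in polynomial time at the loss of a factor $1+\epsilon$.

## 1 Introduction

In the economic lot-sizing (ELS) model, known demands over a finite horizon are met from orders that enjoy economies of scale. Most products pass through several stages before they are sold. In the *serial* model of Zangwill [20], material moves along a chain of facilities, each with its own concave production and holding costs. In an *assembly* system [5], a stage may also combine several components.

Retailers who sell the same product save money by planning such a system together, and they must then divide the cost. A division is in the core if no group pays more than it would on its own. When the core is empty, one asks what fraction of the cost can be collected under the same condition.

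The single-stage game is well studied. Van den Heuvel, Borm and Hamers [17] proved that its core is non-empty for setup costs. Chen and Zhang [3], whose paper is our starting point, allowed concave ordering costs and backlogging. They computed a core allocation in polynomial time by strengthening the dual of a linear program (LP), in the tradition of Owen [14]. Gopaladesikan, Uhan and Zou [9] gave a combinatorial algorithm, and Toriello and Uhan [16] gave allocations that remain stable over time. General criteria for the cores of nonlinear optimization games appear in [6].

Much less is known when there are several stages. Levi, Roundy and Shmoys [13] gave an LP-based 2-approximation for assembly systems with time-invariant setup costs and linear echelon holding costs. For general concave, time-varying costs, the guarantees we know of come from greedy set covering [4]. They apply to every monotone subadditive game, and the fraction they recover decays logarithmically with the size of the game. It is therefore natural to ask whether a long supply chain can make cooperation arbitrarily unstable.

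We prove that it cannot. Throughout, demand is deterministic and occurs only for the end product, there are no capacities, and costs do not depend on the retailer. Our results are as follows.

- With two stages the core can be empty, and no fraction above $3/4$ can be guaranteed (Proposition 1).
- In every serial or assembly system with non-decreasing concave costs, there are per-period unit prices that no coalition can block and that recover at least $1/40$ of the cost (Theorem 2). For non-decreasing subadditive costs, such as truckload costs, the fraction $1/80$ is guaranteed (Corollary 1).
- For serial systems with concave costs, prices within a factor $1+\epsilon$ of the optimum of our pricing LP can be computed in polynomial time. The bound and the algorithm extend to single-source planar networks with the source and all demand points on the outer face (Theorem 3).

For general assembly systems we prove existence only. The structure of the system matters: a standard set covering example shows that no constant fraction is possible in two-level distribution systems (Proposition 3).

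By LP duality, the main task is to merge the optimal plans of a balanced collection of coalitions into one cheap plan. Their weighted sum is feasible, but it pays every setup that any of them pays. A random sample of the plans is cheap, but it leaves some demand unserved.

We work instead with cumulative production quantities and merge the plans one quantity at a time. A trimmed mean locates the quantity, a sample of the coalitions sets a tolerance around it, and a shared random sequence selects a value within that tolerance. Each step preserves order, so the result is feasible. Each step is also insensitive to coalitions of small weight, so rarely used setups are rarely paid.

Trimmed means are classical in robust statistics. The last step is the correlated sampling of Broder [1] and of Kleinberg and Tardos [12], and rounding at a locally chosen scale is familiar from the 0-extension problem [2]. What we add is a choice of location and scale that is both order-preserving and stable.

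## 2 Preliminaries

### 2.1 Cooperative Games

A cost game $(N,F)$ has players $N=\{1,\dots,n\}$ and a cost $F(S)$ for each coalition $S\subseteq N$.

**Definition 1.** *Let $0<\gamma\le1$. A vector $\pi\in\mathbb R^N$ is in the $\gamma$-core if $\sum_{j\in S}\pi_j\le F(S)$ for all $S\subseteq N$ and $\sum_{j\in N}\pi_j\ge\gamma F(N)$. The core is the $1$-core.*

### 2.2 The Multi-Echelon Lot-Sizing Problem

An assembly system has items $1,\dots,m$, of which item 1 is the end product. Each item $i>1$ is used to make exactly one item $s(i)<i$. Units are scaled so that one unit of $s(i)$ requires one unit of $i$. The system is *serial* if $s(i)=i-1$ for all $i>1$. For $t=1,\dots,T$, let

- $d_t\ge0$ be the demand for the end product;
- $z_{it}$ be the quantity of item $i$ made or bought, at cost $c_{it}(z_{it})$;
- $I_{it}$ be the closing inventory of item $i$, at cost $h_{it}(I_{it})$;
- $B_t$ be the closing backlog, at cost $p_t(B_t)$.

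The optimal cost is

$$
\begin{aligned}
C(d):=\min\ &\sum_{i,t}\{c_{it}(z_{it})+h_{it}(I_{it})\}+\sum_t p_t(B_t)\\
\text{s.t. }\ &I_{it}=I_{i,t-1}+z_{it}-z_{s(i),t}\quad\forall i>1,\ \forall t,\\
&I_{1t}-B_t=I_{1,t-1}-B_{t-1}+z_{1t}-d_t\quad\forall t,\\
&I_{i0}=I_{iT}=B_0=B_T=0,\qquad z,I,B\ge0.
\end{aligned}\tag{1}
$$

Backlogging may be ruled out by fixing $B=0$. Our theorems hold in both versions.

Unless stated otherwise, every cost function $c$ is finite, non-decreasing and concave on $[0,\infty)$, with $c(0)=0$. Then $c$ is subadditive and $c(z)/z$ is non-increasing. A jump at zero is allowed. We write $\delta(z)=1$ for $z>0$ and $\delta(0)=0$.

### 2.3 The Multi-Echelon Lot-Sizing Game

Retailer $j\in N$ has a demand vector $d^j\in\mathbb R_+^T$. A coalition $S$ has demand $d^S=\sum_{j\in S}d^j$ and cost $F(S)=C(d^S)$. When $m=1$ and holding and backlogging costs are linear, this is the game of [3].

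A price vector $b\in\mathbb R_+^T$ charges retailer $j$ the amount $b\cdot d^j$. We call $b$ *stable for $d$* if

$$b\cdot d'\le C(d')\qquad\text{for all }0\le d'\le d.$$

No coalition can block such prices, however $d$ is divided among the retailers. Stable prices that recover the whole cost are the supporting prices of Sharkey and Telser [15].

### 2.4 Emptiness of the Core

The following example reproduces in two stages the odd-cycle obstruction known from facility location games [8].

**Proposition 1.** *For every $\gamma>3/4$, there is a serial game with two items, four periods, three retailers and no backlogging whose $\gamma$-core is empty.*

*Proof.* For a large integer $M$, let
$$d^1=(0,1,0,0),\qquad d^2=(0,0,M,0),\qquad d^3=(0,0,0,1).$$
The non-zero costs are
$$c_{21}=c_{23}=\delta,\qquad c_{22}(z)=\delta(z)+z/M,\qquad c_{24}=h_{21}=h_{13}=2\delta .$$

Coalition $\{1,2\}$ can buy in period 1 and hold its stock as item 1, at cost 1. Coalition $\{2,3\}$ can buy in period 3 and hold its stock as item 2, at cost 1. Coalition $\{1,3\}$ can buy in period 2 and hold its stock as item 2, at cost $1+2/M$. Adding the three coalition constraints gives $\sum_j\pi_j\le 3/2+1/M$.

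A plan for $N$ that costs less than 2 makes a single purchase, in period 1 or 2. In period 2 this purchase costs more than 2. In period 1 it forces $I_{21}>0$ or $I_{13}>0$. Hence $F(N)\ge2$, and the claim follows for large $M$. $\square$

## 3 Existence of an Approximate Core Allocation

We begin by rewriting (1) in cumulative quantities. Let $D_t=d_1+\dots+d_t$, with $D_0=0$.

A *difference model* is a finite directed graph $(V,E)$ with distinct special nodes $o_0,\dots,o_T$ and a cost function $c_e$ on each arc. A *plan for $d$* is a feasible solution $x\in\mathbb R^V$ of

$$
\begin{aligned}
C(d):=\min\ &\sum_{e=(u,v)\in E}c_e\big(x(v)-x(u)\big)\\
\text{s.t. }\ &x(u)\le x(v)\quad\forall (u,v)\in E,\\
&x(o_t)=D_t\quad\forall t=0,\dots,T.
\end{aligned}\tag{2}
$$

We require that a plan exist for every $d\ge0$. Clipping a plan to $[0,D_T]$ does not raise its cost, and the costs are lower semicontinuous, so the minimum is attained.

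Problem (1) is a difference model. Use the variables $X_{it}=z_{i1}+\dots+z_{it}$ and $Y_t=D_t-B_t$. Then
$$z_{it}=X_{it}-X_{i,t-1},\qquad I_{it}=X_{it}-X_{s(i),t}\ \ (i>1),\qquad I_{1t}=X_{1t}-Y_t,\qquad B_t=D_t-Y_t .$$
Each variable is a node, and each of these differences is an arc. The nodes $X_{i0}$ are identified with $o_0$, and the nodes $X_{iT}$ and $Y_T$ with $o_T$. If backlogging is ruled out, $Y_t$ is identified with $o_t$. The rest of this section applies to any difference model.

For $R\subseteq\{1,\dots,T\}$, let $d[R]$ agree with $d$ on $R$ and be zero elsewhere. Our prices come from the linear program

$$
P(d):=\max\Big\{b\cdot d\ :\ b\cdot d[R]\le C(d[R])\ \ \forall R\subseteq\{1,\dots,T\},\quad b\ge0\Big\}.\tag{3}
$$

The dual problem in [3] has a constraint for each interval of periods, whereas (3) has one for each subset.

**Lemma 1.** *The function $C$ is non-decreasing. A vector $b\ge0$ is feasible for (3) if and only if it is stable for $d$.*

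*Proof.* Let $d',d''\ge0$, with $d''_t=0$ whenever $d'_t=0$. Let $g$ be the piecewise linear function on $[0,D'_T]$ that maps each cumulative demand $D'_t$ to $D''_t$. Its slopes are $d''_t/d'_t$. If $x$ is an optimal plan for $d'$ with values in $[0,D'_T]$, then $g\circ x$ is a plan for $d''$. When $d''\le d'$, the slopes are at most one, and so $C(d'')\le C(d')$.

Stable prices clearly satisfy (3). Conversely, let $b$ satisfy (3) and let $0\le d'\le d$. Form a random set $R$ by including each $t$ with $d_t>0$ with probability $d'_t/d_t$, and take $d''=d[R]$. Every slope of $g$ now has mean one. By Jensen's inequality, the expected cost of $g\circ x$ is at most $C(d')$. Therefore
$$b\cdot d'=\mathbb E\,[b\cdot d[R]]\le\mathbb E\,C(d[R])\le C(d').\qquad\square$$

The next inequality gives a lower bound on the dual of (3).

**Theorem 1.** *Consider a difference model with non-decreasing concave costs. Suppose that $d=\sum_{k=1}^K w_ka^k$, where $w_k>0$ and $0\le a^k\le d$ for all $k$. Then*
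$$C(d)\le40\sum_k w_k\,C(a^k).$$

The proof has three steps. We first combine optimal plans for the $a^k$ into a central plan. We then place a random interval around each value of the central plan. Finally, we choose one point from each interval.

We may assume $d\ne0$. Fix an optimal plan $x^k$ for each $a^k$. Let $g_k:\mathbb R\to\mathbb R$ be the continuous function with $g_k(0)=0$, slope $a^k_t/d_t$ on $(D_{t-1},D_t)$, and slope $\sum_t a^k_t/D_T$ outside $[0,D_T]$. All its slopes lie in $[0,1]$, and

$$g_k(D_t)=x^k(o_t)\quad\forall t,\qquad\qquad\sum_kw_kg_k(\theta)=\theta\quad\forall\theta\in\mathbb R.\tag{4}$$

### 3.1 The Central Plan

Set $\alpha=3/8$. For $y\in\mathbb R^K$, write $w[y>s]=\sum_{k:\,y_k>s}w_k$, and define

$$Z(y)=\int_0^\infty\big(w[y>s]-\alpha\big)^+ds,\qquad\Lambda(y)=Z(y)-Z(-y),\qquad q(y)=\min\{s\ge0:\ w[y>s]\le\alpha\}.$$

Thus $\Lambda(y)$ is the weighted sum of the $y_k$ after weight up to $\alpha$ has been removed from the largest positive entries, and likewise from the most negative entries. The function $\Lambda$ is continuous and non-decreasing, and $\Lambda(0)=0$.

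**Lemma 2.** *Suppose that $0\le y'_k-y_k\le\sigma$ for all $k$. Then*
$$\sum_kw_k(y'_k-y_k)-2\alpha\sigma\ \le\ \Lambda(y')-\Lambda(y)\ \le\ \sum_kw_k\min\{y'_k-y_k,\ q(y')+q(-y)\}.$$

*Proof.* Let $U(y)=\int_0^\infty\min\{w[y>s],\alpha\}\,ds$, so that
$$\Lambda(y)=\sum_kw_ky_k-U(y)+U(-y).$$
Since $w[y'>s]\le w[y>s-\sigma]$, we have $U(y')\le U(y)+\alpha\sigma$. In the same way, $U(-y)\le U(-y')+\alpha\sigma$. This proves the lower bound.

The integrands of $Z(y')$ and $Z(y)$ vanish for $s\ge q(y')$. Hence
$$Z(y')-Z(y)\le\int_0^{q(y')}\big(w[y'>s]-w[y>s]\big)ds=\sum_kw_k\,\big|[y_k,y'_k]\cap[0,q(y')]\big|,$$
where $|\cdot|$ denotes length. Symmetrically,
$$Z(-y)-Z(-y')\le\sum_kw_k\,\big|[y_k,y'_k]\cap[-q(-y),0]\big|.$$
Adding these two inequalities proves the upper bound. $\square$

For a node $v$, consider the continuous function
$$\theta\ \mapsto\ \Lambda\big((x^k(v)-g_k(\theta))_{k=1}^K\big).\tag{5}$$
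By (4) and Lemma 2, raising $\theta$ by $\sigma$ lowers (5) by at least $(1-2\alpha)\sigma=\sigma/4$. So (5) has a unique zero, which we call $H(v)$. Define the *residual* $y(v)\in\mathbb R^K$ by
$$y_k(v)=x^k(v)-g_k(H(v)).$$

Whenever an arc $e=(u,v)$ is under discussion, we write
$$f_k=x^k(v)-x^k(u)\ge0,\qquad\Delta=H(v)-H(u).$$

**Lemma 3.** *The vector $H$ is a plan for $d$, and $y(o_t)=0$ for all $t$. For every arc $(u,v)$,*
$$-\Delta\le y_k(v)-y_k(u)\le f_k\quad\forall k,\tag{6}$$
$$\Delta\le4\sum_kw_k\min\{f_k,\ \Delta+q(y(v))+q(-y(u))\}.\tag{7}$$

*Proof.* By (4), $H(o_t)=D_t$ and $y(o_t)=0$. For an arc $(u,v)$, the function (5) at $v$ is at least the function (5) at $u$. Hence $\Delta\ge0$, and $H$ is a plan.

Let $\lambda_k=g_k(H(v))-g_k(H(u))$. Then $0\le\lambda_k\le\Delta$ and $\sum_kw_k\lambda_k=\Delta$. Moreover,
$$y':=y(u)+f=y(v)+\lambda,$$
which gives (6). Recall that $\Lambda(y(u))=\Lambda(y(v))=0$. Apply the lower bound of Lemma 2 to the pair $(y(v),y')$ and the upper bound to the pair $(y(u),y')$. This yields
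$$\Delta/4\ \le\ \Lambda(y')\ \le\ \sum_kw_k\min\{f_k,\ q(y')+q(-y(u))\}.$$
Since $q(y')\le q(y(v))+\Delta$, inequality (7) follows. $\square$

### 3.2 The Random Intervals

The plan $H$ can still pay too many setups. However, (7) says that if only indices of small total weight use an arc, then $\Delta$ is small relative to the quantiles $q$. Rounding at the scale of these quantiles should remove such a difference.

The difficulty is that the quantiles at $u$ and $v$ can be very different even in this case. We therefore replace them by random upper bounds that depend on few indices.

For $\ell=1,2,\dots$, define the integers
$$\tau_\ell=10^\ell,\qquad\kappa_\ell=1+(1-2^{1-\ell})10^\ell .$$
Let $\mathcal M_\ell$ be a random multiset of indices in which the multiplicity of $k$ is Poisson with mean $\tau_\ell w_k/\alpha$. All multiplicities are independent. For $y\in\mathbb R^K$, let $Q_\ell(y)$ be the $\kappa_\ell$-th largest of the numbers $y_k^+$, $k\in\mathcal M_\ell$. If $\mathcal M_\ell$ has fewer than $\kappa_\ell$ elements, let $Q_\ell(y)=0$. Put
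$$Q(y)=\max_\ell Q_\ell(y),\qquad L(y)=\min\{\ell:\ Q_\ell(y)=Q(y)\}.$$
The maximum exists because only finitely many values are possible.

**Lemma 4.** *For every fixed $y\in\mathbb R^K$:*

*(a) $Q(y)\ge q(y)$ with probability one;*

*(b) $\Pr[L(y)\ge2\text{ and }k\in\mathcal M_{L(y)}]\le w_k/\alpha$ for every $k$.*

The proof is in the appendix. The idea is that $Q_1$, the maximum over the first sample, usually exceeds all the other $Q_\ell$. The larger samples guarantee (a), but each of them determines $Q$ so rarely that its size does no harm.

Using the same samples at all nodes, define
$$x^-(v)=H(v)-Q(-y(v)),\qquad x^+(v)=H(v)+Q(y(v)).$$

**Lemma 5.** *Both $x^-$ and $x^+$ are plans for $d$. For every arc $e=(u,v)$, there is a random variable $\mu\ge0$, determined by the samples, such that*
$$x^-(v)-x^-(u)\le\Delta+\mu,\qquad x^+(v)-x^+(u)\le\Delta+\mu,\qquad\mathbb E\,c_e(\mu)\le32\sum_kw_kc_e(f_k).$$

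*Proof.* We use one property of order statistics: if $\sigma\ge0$ and $y'_k\le y_k+\sigma$ for all $k\in\mathcal M_\ell$, then $Q_\ell(y')\le Q_\ell(y)+\sigma$.

Since $y(o_t)=0$, both vectors equal $D_t$ at $o_t$. The left inequality in (6) gives
$$Q(y(u))\le Q(y(v))+\Delta,\qquad Q(-y(v))\le Q(-y(u))+\Delta .$$
These say that $x^+(u)\le x^+(v)$ and $x^-(u)\le x^-(v)$. So both vectors are plans.

Let $J$ be the set of indices that occur in $\mathcal M_{L(y(v))}$ or in $\mathcal M_{L(-y(u))}$. Let $\mu=\max_{k\in J}f_k$, with $\mu=0$ if $J$ is empty. For $\ell=L(y(v))$, the right inequality in (6) gives
$$Q(y(v))=Q_\ell(y(v))\le Q_\ell(y(u))+\mu\le Q(y(u))+\mu .$$
The same argument with $\ell=L(-y(u))$ gives $Q(-y(u))\le Q(-y(v))+\mu$. These are the two bounds by $\Delta+\mu$.

Finally, $\Pr[k\in\mathcal M_1]\le10w_k/\alpha$. The residuals are not random, so Lemma 4(b) applies to $y(v)$ and to $-y(u)$. Therefore
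$$\Pr[k\in J]\le(10+1+1)\,w_k/\alpha=32w_k .$$
The last claim follows from $c_e(\mu)\le\sum_{k\in J}c_e(f_k)$. $\square$

### 3.3 Rounding

*Proof of Theorem 1.* Condition on the samples. We may assume that the inequality in Lemma 4(a) holds for the finitely many vectors $\pm y(v)$.

Let $I(v)=[x^-(v),x^+(v)]$. Draw $\zeta_1,\zeta_2,\dots$ independently and uniformly from a bounded interval that contains every $I(v)$. If $I(v)$ is a single point, let $x(v)$ be that point. Otherwise, let $x(v)$ be the first $\zeta_i$ that lies in $I(v)$. Thus $x(v)$ is uniform on $I(v)$.

*Feasibility.* We have $x(o_t)=D_t$. If $x(v)<x(u)$ for an arc $(u,v)$, then
$$x^-(u)\le x^-(v)\le x(v)<x(u)\le x^+(u)\le x^+(v).$$
Both intervals would then have positive length and contain both points. This is impossible, since the point drawn earlier would have been chosen for both. Hence $x$ is a plan for $d$.

*Cost.* Fix an arc $e=(u,v)$, and write $c=c_e$ and $\xi=x(v)-x(u)$. Let
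$$W=x^+(v)-x^-(u)=\Delta+Q(y(v))+Q(-y(u)).$$
We claim that, conditional on the samples,
$$\mathbb E\,c(\xi)\le8\sum_kw_kc(f_k)+c(\mu).\tag{8}$$
If $W=0$, then $\xi=0$ and there is nothing to prove. Otherwise, let $\rho=c(W/2)/(W/2)$. By Lemma 5, the mean of $\xi$ is
$$\bar\xi=\tfrac12\big(x^-(v)-x^-(u)\big)+\tfrac12\big(x^+(v)-x^+(u)\big)\le\Delta+\mu .$$

We first show that $\mathbb E\,c(\xi)\le\min\{c(\bar\xi),\rho\bar\xi\}$. Jensen's inequality gives the bound $c(\bar\xi)$, and this is at most $\rho\bar\xi$ when $\bar\xi=0$ or $\bar\xi\ge W/2$.

Suppose then that $0<\bar\xi<W/2$. The union of $I(u)$ and $I(v)$ has length $W$, and their intersection has length $W-2\bar\xi$. If the first $\zeta_i$ in the union lies in the intersection, then $\xi=0$. Hence $p:=\Pr[\xi>0]\le2\bar\xi/W$, that is, $\bar\xi/p\ge W/2$. Jensen's inequality on the event $\xi>0$ now gives
$$\mathbb E\,c(\xi)\le p\,c(\bar\xi/p)\le\rho\bar\xi .$$

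The function $z\mapsto\min\{c(z),\rho z\}$ is non-decreasing and concave and vanishes at zero, so it is subadditive. Consequently,
$$\mathbb E\,c(\xi)\le\rho\Delta+c(\mu).$$
By (7) and Lemma 4(a), $\Delta\le4\sum_kw_k\min\{f_k,W\}$. Since $\rho z\le c(z)$ for $0\le z\le W/2$,
$$\rho\Delta\le8\sum_kw_k\,\rho\min\{f_k,W/2\}\le8\sum_kw_kc(f_k).$$
This proves (8).

Now average (8) over the samples and apply Lemma 5. The expected cost of the arc is at most $40\sum_kw_kc_e(f_k)$. Summing over the arcs completes the proof. $\square$

We can now prove the main result.

**Theorem 2.** *In every difference model with non-decreasing concave costs, and for every $d\ge0$, there are prices $b\ge0$ that are stable for $d$ and satisfy $b\cdot d=P(d)\ge C(d)/40$. In particular, every serial or assembly game of Section 2.3 has a non-empty $1/40$-core.*

*Proof.* By LP duality,
$$P(d)=\min\Big\{\sum_Rw_R\,C(d[R])\ :\ \sum_{R\ni t}w_R\ge1\text{ for all }t\text{ with }d_t>0,\quad w\ge0\Big\}.$$
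If the constraint for $t$ is slack, move weight from sets $R\ni t$ to the sets $R\setminus\{t\}$. This leaves the other constraints unchanged and, by Lemma 1, does not raise the objective. So some optimal $w$ satisfies $\sum_Rw_Rd[R]=d$, and Theorem 1 gives $P(d)\ge C(d)/40$.

An optimal solution $b$ of (3) is stable by Lemma 1. Taking $d=d^N$, the vector $\pi_j=b\cdot d^j$ is in the $1/40$-core. $\square$

## 4 Computing an Approximate Core Allocation

Problem (3) has exponentially many constraints. We show that for serial systems it can be solved to any relative accuracy. The argument uses only planarity, so we present it in that setting.

A *boundary network* is a connected directed graph drawn without crossings in a disk. A source $r$ and sinks $1,\dots,T$ lie on the boundary circle, in this order, and every sink is reachable from $r$. Arcs are uncapacitated and have non-decreasing concave costs. Let $C(d)$ be the least cost of a flow that delivers $d_t$ units from $r$ to each sink $t$. The game is defined as in Section 2.3.

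A serial system is a boundary network. Its nodes $(i,t)$ form a grid, with production arcs along the columns and holding and backlogging arcs along the rows. The source is joined to the row of item $m$, and the row of item 1 contains the sinks. Other examples are the Steiner tree games on planar graphs with the root and terminals on the outer face.

**Proposition 2.** *The cost function of a boundary network is the cost function of a difference model.*

*Proof.* Outside the disk, draw non-crossing arcs from the sinks to $r$, and let the arc from sink $t$ carry $d_t$ units. Feasible flows become circulations. In a connected plane graph, the circulations are exactly the differences of face potentials across arcs; see, for example, [11].

The new arcs split the outer face into faces $o_0,\dots,o_T$, with the arc from sink $t$ between $o_{t-1}$ and $o_t$. Normalize the potential $x$ by $x(o_0)=0$, and choose its sign so that this arc carries $x(o_t)-x(o_{t-1})$. The demand constraints become $x(o_t)=D_t$. Non-negativity of the flow on each original arc becomes an inequality between the potentials of its two faces. This is problem (2). $\square$

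Assume now that the demands are integers, not all zero, and that the costs take rational values at rational points and can be evaluated in polynomial time. Let $1/\epsilon$ be a positive integer, and put $\eta=\epsilon/(2T)$, so that $(1+\eta)^T\le1+\epsilon$. For $z\ge1$, let $\langle z\rangle$ be the least power of $1+\eta$ that is at least $z$. Write $d(R)=\sum_{t\in R}d_t$.

We adapt the send-and-split method of Erickson, Monma and Veinott [7], with rounded flow values. A *schedule* has a start node, a set of sinks, a load and a cost. Schedules are generated by three rules.

1. *Start.* If $d_t>0$, there is a schedule with start node $t$, set $\{t\}$, load $\langle d_t\rangle$ and cost zero.
2. *Extend.* A schedule with start node $v$ and load $\omega$ can be extended along an arc $e=(u,v)$. The start node becomes $u$, and the cost increases by $c_e(\omega)$.
3. *Merge.* Take two schedules with the same start node, loads $\omega_1,\omega_2$, and sets satisfying $\max R_1<\min R_2$. They yield a schedule with that start node, set $R_1\cup R_2$, load $\langle\omega_1+\omega_2\rangle$ and the sum of their costs.

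By induction, a schedule with set $R$ has load $\omega$ satisfying
$$d(R)\le\omega\le(1+\eta)^{|R|}d(R)\le(1+\epsilon)\,d(R).\tag{9}$$
For a non-empty set $R$ of sinks with positive demand, let $\tilde C(R)$ be the least cost of a schedule with start node $r$ and set $R$.

**Lemma 6.** $C(d[R])\le\tilde C(R)\le(1+\epsilon)\,C(d[R])$.

*Proof.* Given a schedule, send $d(R')$ units along the arc of each extension step, where $R'$ is the set at that step. The sum is a feasible flow for $d[R]$. By (9), monotonicity and subadditivity, it costs no more than the schedule.

Conversely, an uncapacitated single-source concave-cost flow problem has an optimal flow whose support is a tree directed away from the source [19]. Take such a flow for $d[R]$, and let $R_v$ be the set of sinks of $R$ in the subtree of $v$. The tree arc entering $v$ carries $d(R_v)$ units.

We claim that $R_v$ is a block of consecutive elements of $R$. Let $t_1<t_2<t_3$ be in $R$, with $t_1,t_3\in R_v$. The undirected tree path from $t_1$ to $t_3$ lies in the subtree of $v$. It meets the tree path from $r$ to $t_2$, because their ends alternate on the circle. Thus $t_2\in R_v$.

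We can therefore build a schedule from the leaves to the root. At each node, extend the schedules of its children, add a start schedule if the node is in $R$, and merge these schedules from left to right. Each tree arc is used once. By (9), its load is at most $1+\epsilon$ times its flow, and $c_e((1+\epsilon)z)\le(1+\epsilon)c_e(z)$. $\square$

**Theorem 3.** *For a boundary network, and in particular for a serial system, with the input assumptions above, one can compute stable prices $b$ with*
$$b\cdot d\ \ge\ \frac{P(d)}{1+\epsilon}\ \ge\ \frac{C(d)}{40(1+\epsilon)}$$
*in time polynomial in the input size and $1/\epsilon$.*

*Proof.* Set $b_t=0$ whenever $d_t=0$. Consider (3) on the remaining sinks, with the right-hand sides replaced by $\tilde C(R)$. We give an exact separation algorithm for this LP.

Given $b\ge0$, define the *net cost* of a schedule with set $R$ to be its cost minus $b\cdot d[R]$. Let $\Phi(v,s,t,\omega)$ be the least net cost of a schedule with start node $v$, load $\omega$ and set contained in $\{s,\dots,t\}$. Let $\Phi_0(v,s,t,\omega)$ be the same minimum over schedules whose last step is not an extension. Empty minima are $+\infty$.

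Then $\Phi_0(v,s,t,\omega)$ is the minimum of the net cost of an eligible start schedule and the values
$$\Phi(v,s,k,\omega_1)+\Phi(v,k+1,t,\omega_2),\qquad s\le k<t,\quad\langle\omega_1+\omega_2\rangle=\omega .$$
Moreover,
$$\Phi(u,s,t,\omega)=\min_v\{\operatorname{dist}_\omega(u,v)+\Phi_0(v,s,t,\omega)\},$$
where $\operatorname{dist}_\omega$ is the shortest path distance for the arc lengths $c_e(\omega)$.

By (9), there are $O(T\epsilon^{-1}\log(2D_T))$ possible loads, each of polynomial encoding length. So the table can be filled in polynomial time, in order of increasing $t-s$. A constraint is violated exactly when $\min_\omega\Phi(r,1,T,\omega)<0$. In that case a minimizing schedule supplies both a violated set $R$ and the value $\tilde C(R)$.

Each $\tilde C(R)$ is a sum of polynomially many cost values, so it has polynomial encoding length. The equivalence of separation and optimization [10] therefore yields an optimal solution $\tilde b$ in polynomial time. By Lemma 6, $\tilde b\cdot d\ge P(d)$, and $b=\tilde b/(1+\epsilon)$ is feasible for (3). Lemma 1 shows that $b$ is stable. The second inequality follows from Proposition 2 and Theorem 2. $\square$

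By Lemma 1, $P(d)$ is the most that stable prices can recover. The algorithm is thus nearly optimal among stable prices on every instance, and the constant 40 enters only its worst-case analysis.

## 5 Comparison with Other Costs and Systems

Truckload costs are not concave, and neither are many quantity discounts. The existence result needs only subadditivity, at the loss of a factor of two.

**Corollary 1.** *Suppose that the costs in (1) or (2) are finite, non-decreasing and subadditive and vanish at zero, and define $C$ as an infimum. Then for every $d$ there are stable prices with $b\cdot d\ge C(d)/80$.*

*Proof.* For each cost $c$, put $\hat c(0)=0$ and $\hat c(z)=\inf_{s>0}c(s)(1+z/s)$ for $z>0$. This function is non-decreasing and concave. Since $c(z)\le\lceil z/s\rceil c(s)$, we have $c\le\hat c$. Taking $s=z$ gives $\hat c\le2c$. The optimal cost $\hat C$ for the functions $\hat c$ therefore satisfies $C\le\hat C\le2C$. Apply Theorem 2 to $\hat C$ and halve the prices. $\square$

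The restriction on the system, by contrast, cannot be dropped. In a two-level *distribution* system, a warehouse ships to a separate store for each retailer, and each store has its own shipping costs and inventory. The textbook integrality gap example for set covering [18] then applies.

**Proposition 3.** *For every $k\ge2$, there is a two-level distribution game with time-varying setup costs and $n=T=2^k-1$ whose $\gamma$-core is empty for all $\gamma\ge2/k$.*

*Proof.* Label both the retailers and the periods by the non-zero vectors of $\mathbb F_2^k$. Every retailer needs one unit in the last period and holds inventory for free. A warehouse order costs $\delta$, and warehouse inventory costs $k\delta$. A shipment to retailer $j$ in period $t$ is free if $j\cdot t=1$ in $\mathbb F_2$, and costs $k\delta$ otherwise.

A plan that costs less than $k$ orders in fewer than $k$ periods and makes only free shipments, all in those periods. Some non-zero $j$ is orthogonal to all of these periods and receives nothing. Hence $F(N)\ge k$.

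Each of the $2^k-1$ coalitions $S_t=\{j:\ j\cdot t=1\}$ has cost at most 1, and every retailer belongs to $2^{k-1}$ of them. Adding their constraints gives $\sum_j\pi_j<2$. $\square$

## 6 Conclusion

The exact stability found by Chen and Zhang can fail once a second stage is added. The loss, however, is bounded by an absolute constant in all uncapacitated serial and assembly systems with concave costs and demand for the end product only. In serial systems, nearly optimal stable prices can be computed efficiently.

Three questions remain. First, the best universal fraction lies between $1/40$ and $3/4$, and we chose our parameters to keep the proof short. Second, we do not know how to compute prices with a constant guarantee for general assembly systems in polynomial time. Third, our proof uses a single cumulative demand curve, so it does not cover external demand for intermediate items.

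## Appendix

### Proof of Lemma 4

**Part (a).** We may assume $q(y)>0$. By the definition of $q$, the indices with $y_k\ge q(y)$ have total weight greater than $\alpha$. Their number of occurrences in $\mathcal M_\ell$ is therefore Poisson with mean at least $\tau_\ell$. If $Q_\ell(y)<q(y)$, this number is at most $(1-2^{1-\ell})\tau_\ell$. Chebyshev's inequality for a Poisson variable of mean $\tau_\ell$ gives
$$\Pr[Q(y)<q(y)]\le\Pr[Q_\ell(y)<q(y)]\le4^{\ell-1}/10^\ell .$$
The right-hand side tends to zero as $\ell\to\infty$.

**Part (b).** We reduce the claim to a comparison of gamma variables and then estimate the resulting series.

*Step 1.* Fix $k$ and $\ell\ge2$. Let $\nu$ be the multiplicity of $k$ in $\mathcal M_\ell$. A Poisson variable satisfies $\mathbb E[\nu\,\phi(\nu)]=\mathbb E[\nu]\,\mathbb E[\phi(\nu+1)]$ for every bounded $\phi$. Hence
$$\Pr[L(y)=\ell,\ k\in\mathcal M_\ell]\le\mathbb E\big[\nu\,\mathbf 1\{L(y)=\ell\}\big]=\frac{\tau_\ell w_k}{\alpha}\Pr[\mathcal E_\ell],\tag{10}$$
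where $\mathcal E_\ell$ is the event that $L(y)=\ell$ after one extra copy of $k$ is added to $\mathcal M_\ell$.

To bound this probability, arrange the indices along $[0,\infty)$ in order of non-increasing $y_i$, giving index $i$ an interval of length $w_i/\alpha$. Let $\varphi$ equal $y_i^+$ on the interval of $i$, and zero beyond the last interval. Then $\varphi$ is non-increasing. Each sample $\mathcal M_j$ can be generated from an independent Poisson process of rate $\tau_j$ on $[0,\infty)$, by recording the intervals in which its points fall.

Let $G_j$ be the $\kappa_j$-th point of process $j$, so that $Q_j(y)=\varphi(G_j)$. Let $A$ be the $(\kappa_\ell-1)$-th point of process $\ell$. After the extra copy is added, $Q_\ell(y)$ is at most $\varphi(A)$. On $\mathcal E_\ell$ it strictly exceeds both $Q_1(y)$ and $Q_{\ell-1}(y)$. Thus
$$\Pr[\mathcal E_\ell]\le P_\ell:=\Pr[A<G_1,\ A<G_{\ell-1}].$$
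By (10), it suffices to show that $\sum_{\ell\ge2}\tau_\ell P_\ell\le1$.

*Step 2.* The variable $G_1$ is exponential with rate 10. For $\ell=2$, the variable $A$ is gamma with shape 50 and rate 100. Therefore
$$\tau_2P_2=100\,\mathbb E\,e^{-10A}=100\,(1.1)^{-50}<0.86 .$$

For $\ell\ge3$, write $\tau=\tau_{\ell-1}$ and $\varepsilon=2^{1-\ell}$. Then $\varepsilon\le1/4$ and $\varepsilon\tau\ge25$. The variables $A$, $G_{\ell-1}$ and $G_1$ are independent. Here $A$ has shape $10\tau(1-\varepsilon)$ and rate $10\tau$, while $G_{\ell-1}$ has shape $1+(1-2\varepsilon)\tau$ and rate $\tau$. Hence
$$P_\ell\le\mathbb E\big[e^{-10A}\,e^{\varepsilon\tau(G_{\ell-1}-A)}\big]=(1-\varepsilon)^{-1-(1-2\varepsilon)\tau}\,(1+\beta)^{-10\tau(1-\varepsilon)},$$
where $\beta=(\varepsilon\tau+10)/(10\tau)\le0.14\,\varepsilon$.

The bounds $-\ln(1-\varepsilon)\le\varepsilon+\varepsilon^2/(2(1-\varepsilon))$ and $\ln(1+\beta)\ge\beta(1-\beta/2)$ imply
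$$-(1-2\varepsilon)\ln(1-\varepsilon)\le\varepsilon-1.5\,\varepsilon^2,\qquad(1-\varepsilon)\ln(1+\beta)\ge\beta(1-1.1\,\varepsilon).$$
Since $\varepsilon^2\tau=2.5^{\ell-1}$, we obtain
$$
\begin{aligned}
\ln P_\ell&\le\ln\tfrac43+\tau(\varepsilon-1.5\,\varepsilon^2)-(\varepsilon\tau+10)(1-1.1\,\varepsilon)\\
&=\ln\tfrac43-10+11\varepsilon-0.4\,\varepsilon^2\tau\ \le\ -6.9-2.5^{\ell-2}.
\end{aligned}
$$

So $\tau_\ell P_\ell\le10^\ell\exp(-6.9-2.5^{\ell-2})$. This bound is less than $0.09$ for $\ell=3$, and the ratio of consecutive bounds is at most $10e^{-3.75}<1/4$. It follows that
$$\sum_{\ell\ge2}\tau_\ell P_\ell<0.86+\tfrac43\cdot0.09<1.\qquad\square$$
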